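# A Short Proof of Gibbs Posterior Contraction in Distribution-on-Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-on-distribution regression, one probability measure is predicted from another. Ng [2024] modelled the regression map by Bernstein polynomials and showed that the associated Gibbs posterior contracts at rate $n^{-1/2}(\log n)^{1/2}$, whether the measures are observed or estimated. We give one short proof of both theorems. The Wasserstein loss is a quadratic form in a Gram matrix of fixed size, so the only probabilistic tools required are the variance of a sample mean and Markov's inequality. No general contraction theorem, exponential moment or empirical process bound is used. The proof holds for every learning rate and allows less accurate estimates of the measures.

## 1 INTRODUCTION

Regression between probability distributions is often formulated in Wasserstein space, either through tangent spaces [Chen et al., 2023] or through a monotone transport map [Ghodrati and Panaretos, 2022]. Ng [2024] combined the second formulation with generalized Bayesian updating [Bissiri et al., 2016] and obtained two contraction theorems, one for observed measures and one for estimated measures.

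The original proof of the first theorem rests on four imported results. Two are the identifiability theorem and the risk expansion of Ghodrati and Panaretos [2022]. The others are an exponential moment bound and a general contraction theorem of Syring and Martin [2023], which require a sufficiently small learning rate. The second theorem needs a separate argument: the mean and variance of the excess loss are estimated again, and the proof of the general theorem is adapted.

We replace all of this by one observation. The difference between the empirical and expected risks is a quadratic polynomial whose coefficients are centered sample means. Its Lipschitz constant on the parameter space is therefore of order $n^{-1/2}$. With high probability, every distant parameter then has larger empirical risk than every nearby one, and contraction can be read off from the definition of the posterior. Estimating the measures only perturbs the coefficients, so the same lines prove both theorems.

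Section 2 collects background and credits earlier work. Section 3 describes the model and the prior and states the results. Section 4 discusses the scope of the argument. Complete proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 WASSERSTEIN SPACE

Let $\mathcal W_2(\Omega)$ be the space of probability measures on $\Omega=[0,1]$, with the 2-Wasserstein distance $d_{\mathcal W}$. Write $F_\mu^{-1}$ for the quantile function of $\mu$. The only result we take from optimal transport is the classical formula

$$
d_{\mathcal W}^2(\mu,\nu)=\int_0^1|F_\mu^{-1}(p)-F_\nu^{-1}(p)|^2\,dp, \tag{1}
$$

valid for all $\mu,\nu\in\mathcal W_2(\Omega)$ [Villani, 2003, Theorem 2.18]. By the Cauchy–Schwarz inequality,

$$
d_1(\mu,\nu):=\int_0^1|F_\mu^{-1}(p)-F_\nu^{-1}(p)|\,dp\le d_{\mathcal W}(\mu,\nu).
$$

If $T:\Omega\to\Omega$ is nondecreasing, then $T\circ F_\mu^{-1}$ is nondecreasing and its law under Lebesgue measure is the pushforward $T\#\mu$. Hence

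$$
F_{T\#\mu}^{-1}=T\circ F_\mu^{-1}\quad\text{almost everywhere.} \tag{2}
$$

### 2.2 GIBBS POSTERIOR DISTRIBUTION

A prior $\Pi$, an empirical risk $R_n$ and a learning rate $\omega>0$ determine the Gibbs posterior

$$
\Pi_n(A)=\frac{\int_Ae^{-\omega nR_n(\theta)}\,\Pi(d\theta)}{\int e^{-\omega nR_n(\theta)}\,\Pi(d\theta)}. \tag{3}
$$

It contracts around $\theta_0$ at rate $\epsilon_n$ in a distance $d$ if $\mathbb E\,\Pi_n(d(\theta,\theta_0)>M\epsilon_n)\to0$ for a sufficiently large constant $M$, the expectation being over the data. The same limit then holds with any $M_n\to\infty$ in place of $M$.

### 2.3 BERNSTEIN POLYNOMIALS

Fix $K\ge1$. Let $G_0\equiv1$ and, for $1\le k\le K$, let

$$
G_k(x)=K\int_0^x\binom{K-1}{k-1}y^{k-1}(1-y)^{K-k}\,dy
$$

be the distribution function of $\mathrm{Beta}(k,K-k+1)$. This is the monotone form of the Bernstein basis [Curtis and Ghosh, 2011]. Each $G_k$ is a nondecreasing, $K$-Lipschitz polynomial mapping $\Omega$ into $\Omega$. The $G_k$ are linearly independent, because $G_k$ vanishes to order exactly $k$ at zero.

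### 2.4 OTHER RELATED WORKS

The ingredients of our argument are classical. The least squares form of the Wasserstein loss appears in Ghodrati and Panaretos [2022, Section 3.5], and reducing least squares to a Gram matrix is standard. Comparing posterior weights inside and outside a neighborhood goes back at least to Schwartz [1965]. Miller [2021] and Ho et al. [2021] use such comparisons for generalized posteriors.

The closest arguments for rates are those of Bhattacharya and Martin [2022] and Martin and Syring [2022]. They control the empirical risk uniformly by empirical process methods and work with prior densities. Here finitely many sample means give the uniform control, and the prior charges every face of a simplex. More recently, Wang and Yang [2026] obtained PAC-Bayes risk bounds for learning rates below a threshold, and Nguyen et al. [2026] proved posterior consistency for a multivariate distributional regression model. We know of no earlier proof of the two theorems other than that of Ng [2024].

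### 2.5 ADDITIONAL NOTATIONS

Constants implied by $\lesssim$ and $\gtrsim$ do not depend on the sample sizes, the data, the learning rate, the parameter $\theta$ or the radius $t$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell^1$ norm of a vector.

## 3 DISTRIBUTION-ON-DISTRIBUTION REGRESSION

### 3.1 MODEL SPECIFICATION

The model is that of Ng [2024]. The pairs $(\mu_i,\nu_i)$, $1\le i\le n$, are independent copies of a random pair $(\mu,\nu)$ of measures on $\Omega$. The candidate regression maps are

$$
T_\theta=\sum_{k=0}^K\theta_kG_k,\qquad \theta\in\Theta:=\Big\{\theta\in[0,1]^{K+1}:\sum_{k=0}^K\theta_k=1\Big\}.
$$

**Assumption 1.** *The covariate $\mu$ is almost surely absolutely continuous.*

**Assumption 2.** *There is $\theta_0\in\Theta$ such that $\nu=T_\epsilon\#(T_{\theta_0}\#\mu)$. The noise $T_\epsilon:\Omega\to\Omega$ is a random nondecreasing map, independent of $\mu$, with $\mathbb E\,T_\epsilon(x)=x$ for almost every $x$.*

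A nondecreasing map of $\Omega$ into itself that equals the identity almost everywhere equals it everywhere. Thus $\mathbb E\,T_\epsilon(x)=x$ for all $x$, and (2) gives

$$
\mathbb E\,[F_\nu^{-1}\mid\mu]=T_{\theta_0}\circ F_\mu^{-1}\quad\text{in }L^2(0,1). \tag{4}
$$

Independence of the noise is implicit in Ng [2024], and we use it only to obtain (4). By (1), identity (4) is equivalent to that paper's standing hypothesis that $T_{\theta_0}\#\mu$ is the conditional Fréchet mean of $\nu$.

The loss and the expected risk are

$$
\ell_\theta(\mu,\nu)=\tfrac12d_{\mathcal W}^2(T_\theta\#\mu,\nu),\qquad R(\theta)=\mathbb E\,\ell_\theta(\mu,\nu).
$$

With $Q(A)=\mathbb E\,\mu(A)$, the error of a parameter is measured by

$$
\rho(\theta)=\|T_\theta-T_{\theta_0}\|_{L^2(Q)}.
$$

### 3.2 PRIOR SPECIFICATION

Draw $p_\gamma\sim\mathrm{Beta}(a_p,b_p)$ and then independent indicators $\gamma_0,\dots,\gamma_K\sim\mathrm{Ber}(p_\gamma)$. Given these, draw independently

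$$
u_k\sim\gamma_k\,\mathrm{Beta}(a_k,b_k)+(1-\gamma_k)\,\delta_{\{0\}},\qquad 0\le k\le K.
$$

All hyperparameters are fixed and positive. The prior $\Pi$ is the law of $\theta=u/\|u\|_1$, with $\theta=0$ when $u=0$. From now on $\theta$ ranges over $\Theta\cup\{0\}$. The choice $a_k=b_k=1$ gives the main prior of Ng [2024], and general values give the alternative prior proposed there. We put

$$
q=\sum_{k=0}^K(a_k+b_k+1).
$$

### 3.3 CONCENTRATION OF POSTERIOR DISTRIBUTION

Throughout, $\epsilon_n=n^{-1/2}(\log n)^{1/2}$ and $\omega>0$ is an arbitrary fixed learning rate.

#### 3.3.1 Perfect Observations

When the measures are observed, the posterior (3) is built from

$$
R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(\mu_i,\nu_i).
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\theta_0$ is the unique minimizer of $R$, and for every $M>2\sqrt{q/\omega}$,*

$$
\mathbb E\,\Pi_n\big(\{\theta:\|T_\theta-T_{\theta_0}\|_{L^2(Q)}>M\epsilon_n\}\big)\to0\qquad\text{as }n\to\infty.
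$$

#### 3.3.2 Imperfect Observations

Suppose that only estimates $\hat\mu_i,\hat\nu_i\in\mathcal W_2(\Omega)$ are available, computed for instance from $m=m(n)$ draws per measure. The estimates may be random, dependent or discrete. Set

$$
\tilde R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(\hat\mu_i,\hat\nu_i),\qquad
\eta_n=\frac1n\sum_{i=1}^n\mathbb E\big[d_1(\hat\mu_i,\mu_i)+d_1(\hat\nu_i,\nu_i)\big].
$$

**Theorem 2.** *Under Assumptions 1 and 2, if $\eta_n=o(\epsilon_n)$, then the conclusion of Theorem 1 holds for the posterior built from $\tilde R_n$.*

This contains Theorem 2 of Ng [2024]. The hypotheses there are that the estimates have $d_{\mathcal W}$-error $\lesssim r_m^{-1}$ and that $r_m^{-1/2}<\frac12n^{-1/2}\log n$. They give

$$
\eta_n\lesssim r_m^{-1}<\frac{(\log n)^2}{4n}=o(\epsilon_n).
$$

The original proof invokes $r_m^{-1}<\epsilon_n^2$, which is stronger than the stated hypothesis by a logarithmic factor. We do not need that inequality.

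Section A.1 proves the two theorems together. Lemma 1 approximates the excess empirical risk by $\rho^2/2$, and Lemma 2 bounds the prior mass of a ball from below. Both are then substituted into (3).

#### 3.3.3 Removing the Logarithm

For the main prior, a short additional argument sharpens the rate. It plays no part in the proof of Theorems 1 and 2.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $a_k=b_k=1$ for $0\le k\le K$. For every $M_n\to\infty$, the posterior built from $\tilde R_n$ satisfies*

$$
\mathbb E\,\Pi_n\big(\rho>M_n(n^{-1/2}+\eta_n)\big)\to0.
$$

For this prior, Theorems 1 and 2 therefore hold with every $M>0$. The proof, in Section A.2, uses the prior mass ratios and shells of Ghosal et al. [2000, Theorem 2.4]. See also Syring and Martin [2023, Theorem 3.3] for root-$n$ rates at small learning rates.

## 4 DISCUSSION

The proof works because the data enter the posterior through one matrix of fixed size. This also explains why the estimation error need only be small compared with $\epsilon_n$, rather than $\epsilon_n^2$. For example, take the unsmoothed empirical measures of $m$ independent draws. The distance $d_1$ is the area between two distribution functions, and an empirical distribution function has pointwise standard deviation at most $1/(2\sqrt m)$. So $\eta_n\le m^{-1/2}$, and $m\ge n$ suffices.

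The contraction statement of Theorem 1 extends to any finite family of nondecreasing maps $G_k:\Omega\to\Omega$. With perfect observations the Lipschitz property is not used. Moreover, the matrix $D_n$ of Lemma 1 almost surely annihilates every vector $(h,0)$ with $T_h=0$ in $L^2(Q)$, so the comparison of norms can be made modulo such $h$.

As in Ng [2024], the order $K$ is fixed and the model is well specified. Our constants depend on $K$ and $Q$ through an equivalence of norms and may be large. We make no claim for $K$ growing with $n$.

## References

I. Bhattacharya and R. Martin. Gibbs posterior inference on multivariate quantiles. *Journal of Statistical Planning and Inference*, 218:106–121, 2022.

P. G. Bissiri, C. C. Holmes, and S. G. Walker. A general framework for updating belief distributions. *Journal of the Royal Statistical Society, Series B*, 78:1103–1130, 2016.

Y. Chen, Z. Lin, and H.-G. Müller. Wasserstein regression. *Journal of the American Statistical Association*, 118:869–882, 2023.

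S. M. Curtis and S. K. Ghosh. A variable selection approach to monotonic regression with Bernstein polynomials. *Journal of Applied Statistics*, 38:961–976, 2011.

L. Ghodrati and V. M. Panaretos. Distribution-on-distribution regression via optimal transport maps. *Biometrika*, 109:957–974, 2022. Section numbers refer to arXiv:2104.09418.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531, 2000.

L. S. T. Ho, B. T. Nguyen, V. Dinh, and D. Nguyen. Posterior concentration and fast convergence rates for generalized Bayesian learning. arXiv:2111.10243, 2021.

R. Martin and N. Syring. Direct Gibbs posterior inference on risk minimizers: construction, concentration, and calibration. arXiv:2203.09381, 2022.

J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22(168):1–53, 2021.

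T. L. J. Ng. A generalized Bayesian approach to distribution-on-distribution regression. In *Proceedings of the Fortieth Conference on Uncertainty in Artificial Intelligence*, PMLR 244:2746–2765, 2024.

K. Nguyen, Y. Ni, and P. Mueller. Bayesian multiple multivariate distribution-distribution regression. arXiv:2601.02640, 2026.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4:10–26, 1965.

N. Syring and R. Martin. Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli*, 29:1080–1108, 2023.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

# Supplementary Material

## A PROOFS

### A.1 PROOF OF THEOREMS 1 AND 2

Perfect observation is the case $\hat\mu_i=\mu_i$, $\hat\nu_i=\nu_i$, $\eta_n=0$, so we work with $\tilde R_n$ throughout. Write $\Delta_n(\theta)=\tilde R_n(\theta)-\tilde R_n(\theta_0)$.

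By Assumption 1, $Q$ has no atoms, so no nonzero polynomial vanishes $Q$-almost everywhere. Hence $h\mapsto\|\sum_kh_kG_k\|_{L^2(Q)}$ is a norm on $\mathbb R^{K+1}$. Since $0\le G_k\le1$ and all norms on this space are equivalent, there is $\kappa<\infty$ with

$$
\rho(\theta)\le\|\theta-\theta_0\|_1\le\kappa\,\rho(\theta). \tag{5}
$$

**Lemma 1.** *We have $R(\theta)-R(\theta_0)=\frac12\rho(\theta)^2$. Moreover, there is a random variable $Z_n\ge0$ with $\mathbb EZ_n\lesssim n^{-1/2}+\eta_n$ such that*

$$
\big|\Delta_n(\theta)-\tfrac12\rho(\theta)^2\big|\le Z_n\,\rho(\theta)\qquad\text{for all }\theta. \tag{6}
$$

*Proof.* Put $X=F_\mu^{-1}$ and $Y=F_\nu^{-1}$. By (1) and (2),

$$
\ell_\theta(\mu,\nu)=\tfrac12\|T_\theta(X)-Y\|^2.
$$

Expand the square around $T_{\theta_0}(X)$. The cross term has mean zero by (4), so

$$
R(\theta)-R(\theta_0)=\tfrac12\mathbb E\|T_\theta(X)-T_{\theta_0}(X)\|^2=\tfrac12\rho(\theta)^2.
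$$

Let $H(\mu,\nu)$ be the Gram matrix of $G_0(X),\dots,G_K(X),Y$ in $L^2(0,1)$, and let $v_\theta=(\theta,-1)\in\mathbb R^{K+2}$. Then $\ell_\theta=\frac12v_\theta^THv_\theta$ for every pair of measures. Therefore $\tilde R_n(\theta)-R(\theta)=\frac12v_\theta^TD_nv_\theta$, where

$$
D_n=\frac1n\sum_{i=1}^nH(\hat\mu_i,\hat\nu_i)-\mathbb EH(\mu,\nu).
$$

As $D_n$ is symmetric and $\|v_\theta+v_{\theta_0}\|_1\le4$, the left side of (6) equals

$$
\tfrac12\big|(v_\theta-v_{\theta_0})^TD_n(v_\theta+v_{\theta_0})\big|\le2\max_{j,k}|(D_n)_{jk}|\;\|\theta-\theta_0\|_1.
$$

By (5), inequality (6) holds with $Z_n=2\kappa\max_{j,k}|(D_n)_{jk}|$.

Each entry of $H$ is the integral of a product of two factors, each a $[0,1]$-valued, $K$-Lipschitz function of $X$ or of $Y$. Replacing $(\hat\mu_i,\hat\nu_i)$ by $(\mu_i,\nu_i)$ thus changes the entry by at most $2K[d_1(\hat\mu_i,\mu_i)+d_1(\hat\nu_i,\nu_i)]$. After this replacement, $(D_n)_{jk}$ is a centered mean of $n$ independent $[0,1]$-valued variables and has variance at most $1/n$. Hence

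$$
\mathbb E|(D_n)_{jk}|\le n^{-1/2}+2K\eta_n.
$$

Summing over the $(K+2)^2$ entries bounds $\mathbb EZ_n$. $\square$

**Lemma 2.** *For $0<t\le1$, we have $\Pi(\rho\le t)\gtrsim t^q$.*

*Proof.* Consider the box of vectors $u=(\theta_0+w)/2$ with $w\in[0,t/(2K+2)]^{K+1}$. It lies in the unit cube, and on it

$$
\rho(\theta)\le\|\theta-\theta_0\|_1=\frac{\big\|w-\|w\|_1\theta_0\big\|_1}{1+\|w\|_1}\le2\|w\|_1\le t.
$$

With fixed positive probability all $\gamma_k$ equal 1, and given this the $u_k$ are independent beta variables. The $\mathrm{Beta}(a,b)$ density is $\gtrsim x^a(1-x)^b$. It therefore gives mass $\gtrsim s^{a+b+1}$ to the middle third of any interval of length $s$ in $[0,1]$. Multiplying over $k$ shows that the box has probability $\gtrsim t^q$. $\square$

*Proof of Theorems 1 and 2.* Uniqueness of the minimizer follows from Lemma 1 and (5).

Let $t>0$. On the event $\{Z_n\le t/6\}$, inequality (6) gives

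$$
\Delta_n\ge\frac{t^2}{3}\ \text{ on }\{\rho>t\},\qquad
\Delta_n\le\frac{t^2}8+\frac{t^2}{12}=\frac{t^2}{3}-\frac{t^2}8\ \text{ on }\{\rho\le t/2\}.
$$

The posterior (3) is unchanged when $\tilde R_n$ is replaced by $\Delta_n$. Restricting its denominator to $\{\rho\le t/2\}$, we obtain on the same event

$$
\Pi_n(A)\le e^{-\omega nt^2/8}\,\frac{\Pi(A)}{\Pi(\rho\le t/2)}\qquad\text{for all measurable }A\subset\{\rho>t\}. \tag{7}
$$

By Markov's inequality, the event fails with probability at most $6\,\mathbb EZ_n/t$. Lemmas 1 and 2 now give, for $0<t\le1$,

$$
\mathbb E\,\Pi_n(\rho>t)\lesssim\frac{n^{-1/2}+\eta_n}{t}+t^{-q}e^{-\omega nt^2/8}.
$$

Take $t=M\epsilon_n$, which lies in $[n^{-1/2},1]$ for large $n$. The first term tends to zero because $n^{-1/2}+\eta_n=o(\epsilon_n)$. The second is at most $n^{q/2-\omega M^2/8}$, which tends to zero because $M^2>4q/\omega$. $\square$

### A.2 PROOF OF PROPOSITION 1

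We first show that

$$
\Pi(\rho\le2t)\lesssim\Pi(\rho\le t/2)\qquad\text{for all }t>0. \tag{8}
$$

Let $S$ index the positive coordinates of $\theta_0$. By (5), there is $t_0\in(0,1]$ such that $\rho(\theta)\le2t_0$ forces $\theta_k>0$ for all $k\in S$. For $t>t_0$, (8) follows from $\Pi(\rho\le t_0/2)>0$.

For $t\le t_0$, condition on $J=\{k:\gamma_k=1\}$. Only sets $J\supseteq S$ contribute to the left side of (8). Given such a $J$, the vector $u$ is uniform on $[0,1]^J$. The linear map

$$
u\mapsto\frac{u+3\big(\sum_ku_k\big)\theta_0}{3K+4}
$$

sends this cube into itself and has determinant $4(3K+4)^{-|J|}$. It changes the normalized vector $\theta$ to $(\theta+3\theta_0)/4$, and so divides $\rho$ by four. Consequently

$$
\Pi(\rho\le t/2\mid J)\ge4(3K+4)^{-K-1}\,\Pi(\rho\le2t\mid J).
$$

Averaging over $J$ proves (8).

On the event $\{Z_n\le t/6\}$, inequality (7) holds with $2^jt$ in place of $t$ for every $j\ge0$. Apply it to the shell $\{2^jt<\rho\le2^{j+1}t\}$, use (8), and sum over $j$. Together with Markov's inequality, this gives

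$$
\mathbb E\,\Pi_n(\rho>t)\lesssim\frac{n^{-1/2}+\eta_n}{t}+\sum_{j\ge0}e^{-4^j\omega nt^2/8}.
$$

For $t=M_n(n^{-1/2}+\eta_n)$, the right side is at most $M_n^{-1}+\sum_{j\ge0}e^{-4^j\omega M_n^2/8}$, which tends to zero. $\square$
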